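\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\alarm}{\mathrm{alarm}}

\begin{document}
\title{The Price of Ignoring Arrival Times\\ in Concept Drift Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
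\maketitle

\begin{abstract}
Many drift detectors split a window at every possible point, compare the data on the two sides, and raise an alarm if some comparison is significant. Hinder, Vaquet, and Hammer call an estimator \emph{arrival time respecting} if it also uses the timing within the two sides. We determine the worst-case statistical value of this property up to logarithmic factors, for abrupt drift and uniformly distributed arrival times. For $k\ge2$ drift events and $n\ge C\log^2(nk)$, we construct a problem that a simple arrival time respecting estimator solves with $n$ samples, while every estimator without the property needs $\Omega(n^2k^2/\log(nk))$ samples, whatever its descriptor and metric. Conversely, $O(n^2k^2\log(nk))$ samples suffice for every problem with at most $k$ events that can be solved with $n$ samples. For a single event the gap disappears: arrival times can be ignored at the same window size, with error probabilities growing by a factor of at most $3/2$. Both upper bounds use randomized estimators that need not be computationally efficient.
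\end{abstract}

\section{Introduction}

The distribution that generates a data stream may change over time. Detecting such concept drift is a basic task in stream learning and system monitoring~\cite{lu}. A common design, of which ADWIN~\cite{adwin} is an example, moves a split point through a window and evaluates a two-sample statistic at each position.

Hinder, Vaquet, and Hammer~\cite{source} compare the possible choices of this statistic. They prove that random projections, tree-based binnings, and learnable classifiers detect drift in large windows under suitable assumptions. They also single out a structural property: an estimator is \emph{arrival time respecting} if it uses more of the timing of a sample than its side of the split. Six of the seven descriptors in their comparison lack this property. The remaining one, the Moment Tree, localizes drift best in their experiments. They conjecture that the lack of the property is one of two reasons why random projections perform poorly in high dimensions.

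This raises the question of how far estimators that ignore arrival times can be improved by better descriptors, metrics, and thresholds. Suppose that a problem can be solved with $n$ samples if arrival times are used. We show that the cost of ignoring them depends on the number $k$ of abrupt drift events in the window.

Our main result is a lower bound. For $k\ge2$ and $n\ge C\log^2(nk)$, there is a problem on which \emph{every} estimator that ignores arrival times needs $\Omega(n^2k^2/\log(nk))$ samples. The drift is a change in the mean of one out of polynomially many binary features. A general reduction shows that no problem with $k$ events has a gap that is larger by more than a factor $O(\log^2(nk))$. For $k=1$, the case on which~\cite{source} focuses, we show that arrival times are worth at most small constant factors, both for detection and for localization.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:related} reviews the estimators concerned and the closest earlier results. Section~\ref{sec:theory} states the theorems and explains the ideas behind them. The appendix contains the proofs.

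\section{Problem Setup}
\label{sec:setup}

The data space $\X$ is a standard Borel space, and time is $\T=[0,1]$ with the uniform distribution. A \emph{drift process} is a Markov kernel $p_t$ from $\T$ to $\X$. It is \emph{drift-free} if $p_t$ is constant. It has \emph{at most $k$ drift events} if there are $0=\theta_0<\dots<\theta_{l+1}=1$ with $l\le k$ such that $p_t$ is constant on every $(\theta_j,\theta_{j+1}]$. We write $[N]=\{1,\dots,N\}$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Drift Detection by Splitting a Window}

We follow the scheme of~\cite{source}. A \emph{window} of size $N$ is a set $S$ of $N$ independent pairs $(X,T)$ with $T$ uniform and $X\mid T\sim p_T$. A split point $t$ divides it into the sub-windows $S_-(t)$, with $T\le t$, and $S_+(t)$, with $T>t$. The \emph{pooled data} is the multiset of all data values in $S$, without their time stamps.

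An \emph{estimator} builds a descriptor $A(S,t)$ and maps it to a number $\hat d(S,t)=s(A(S,t))$. It raises an \emph{alarm} if $\hat d(S,t)>0$ for some $t\in\T$, and it locates the drift at a maximizer of $\hat d(S,\cdot)$. Thresholds are absorbed into $\hat d$. Estimators may use an independent random seed, as random trees and random projections do. They are otherwise restricted only by measurability.

\subsection{Time-Blind Estimators and the Research Question}

\begin{definition}
An estimator is \emph{time-blind} if, for every seed and every $t$, the value $\hat d(S,t)$ is unchanged when the time stamps are permuted within $S_-(t)$ and within $S_+(t)$.
\end{definition}

Every estimator that is not arrival time respecting in the sense of \cite[Definition~5]{source} is time-blind. Conversely, a time-blind estimator takes that form if we use $\hat d$ itself as the descriptor. A time-blind estimator may still use $t$, the set of all time stamps, and the complete multisets of data values on both sides.

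\begin{definition}
An estimator \emph{detects} a family $\F$ of processes with $N$ samples if, on windows of size $N$, its alarm probability is at most $1/4$ for every drift-free process on $\X$ and at least $3/4$ for every process in $\F$.

The \emph{price} $N_k(n)$ is the least number with the following property. For every $\X$ and every family $\F$ of processes with at most $k$ drift events, if some estimator detects $\F$ with $n$ samples, then some time-blind estimator detects $\F$ with at most $N_k(n)$ samples.
\end{definition}

Our aim is to determine $N_k(n)$. Since the time-blind estimator may be designed for $\F$, the price measures the loss caused by ignoring arrival times alone, apart from any lack of adaptation to the problem.

\section{Similarity Estimators and Their Known Limits}
\label{sec:related}

The descriptors listed in \cite[Table~1]{source} as not arrival time respecting are marginal binning, random projection binning, Random Trees, $kdq$-Trees, nearest neighbors, and kernel embeddings. They give time-blind estimators with any metric. So does empirical risk minimization over any class of classifiers, as in \cite[Theorem~2]{source}. Calibration by a permutation test preserves time-blindness, because the critical value depends only on the pooled data and the set of time stamps. Moment Trees and tests of independence between data and time~\cite{dawidd} lie outside this class.

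With unlimited data, splitting loses nothing: there is drift if and only if the distributions on the two sides of some split differ \cite[Theorem~2]{conttime}. Hinder, Vaquet, and Hammer~\cite{adversarial} characterize the drift that a given windowing scheme misses because all compared windows have equal mean distributions. No such drift exists for the scheme considered here, so a lower bound has to concern the sample size.

In change point analysis it is well known that single-split CUSUM statistics have difficulty with short segments. They need a segment of about $\sqrt N$ out of $N$ observations, whereas weighted interval statistics detect much shorter ones~\cite{rs}. This weakness motivated circular and wild binary segmentation~\cite{cbs,wbs}. It is the closest precedent for our lower bound, and we also use a short segment. However, it concerns particular statistics. Example~\ref{ex:crossing} below shows that a time-blind estimator can overcome the $\sqrt N$ barrier in a one-dimensional problem. Minimax lower bounds such as~\cite{lgs,verzelen} apply to all tests, so they do not separate the two classes of estimators. Hore and Ramdas~\cite{conch} use the same permutations within sub-windows for a different purpose, the calibration of confidence sets. We are not aware of earlier bounds on $N_k(n)$. Table~\ref{tab:summary} summarizes ours.

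\begin{table}[t]
\centering
\caption{Worst-case window size of time-blind estimators on problems that can be solved with $n$ samples. The second row assumes $n\ge C\log^2(nk)$.}
\label{tab:summary}
\smallskip
\begin{tabular}{lll}
\toprule
Drift events & Lower bound on $N_k(n)$ & Upper bound on $N_k(n)$\\
\midrule
$k=1$ & -- & $3n$\\
$k\ge2$ & $c\,n^2k^2/\log(nk)$ & $C\,n^2k^2\log(nk)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}
\label{sec:theory}

\paragraph{A lower bound for two or more events:}
Let $\X=\{-1,1\}^d$, and let $p^0$ be the drift-free process with uniform data. A \emph{profile} is a measurable function $a:\T\to[-1/2,1/2]$ that vanishes outside $(1/3,2/3]$. It defines the processes
\begin{equation}
\label{eq:family}
p^j_t(x)=2^{-d}\,(1+a(t)x_j),\qquad j\in[d].
\end{equation}
Under $p^j$, feature $j$ has mean $a(t)$ and all other features are noise. We write $\P_j$ for probabilities under $p^j$, $0\le j\le d$.

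\begin{theorem}
\label{thm:lower}
Let $k\ge2$ and $n\ge C\log(nk)$. There are $d\le(nk)^C$ and a profile such that the processes~\eqref{eq:family} have $k$ drift events and the following holds.
\begin{enumerate}
\item[(a)] With $n$ samples, an explicit arrival time respecting estimator has error probability at most $(nk)^{-2}$ on every drift-free process and on each of $p^1,\dots,p^d$.
\item[(b)] With $N\le c\,n^2k^2/\log(nk)$ samples, every time-blind estimator satisfies
\[
\frac1d\sum_{j=1}^d\P_j[\alarm]\le\P_0[\alarm]+\frac{C\log(nk)}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

The profile alternates between $1/2$ and $-1/2$ on an interval whose length is of order $\log(nk)/n$. Both estimators may know the profile, so only the drifting feature is unknown. The estimator in (a) computes one time-weighted sum per feature.

To prove (b), it is not enough to show that each single split is uninformative. The alarm is a union of events over all splits, and the probability of this union depends on their joint law. An estimator can exploit this.

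\begin{example}
\label{ex:crossing}
Let $d=1$, and let $a=1/2$ on $(1/3,1/3+w]$ and $a=0$ elsewhere. Let $W(t)$ be the sum of the data in $S_-(t)$. If $N\ll w^{-2}$, the drift shifts $W(t)$ by much less than its standard deviation at every $t$. Nevertheless, $N$ of order $1/w$ suffices to distinguish $p^1$ from $p^0$. Assume $Nw\ge4$, put $B=\lfloor Nw/4\rfloor$, and draw a uniform residue $U$ modulo $B$. Raise an alarm if $W(t)\equiv U \pmod B$ for some $t\in[1/3,1/3+w]$. This rule is time-blind.

Under $p^1$, the increment of $W$ over this interval has mean $Nw/2$ and variance at most $Nw$. Hence $W$ visits all residues with probability at least $1-16/(Nw)$. Under $p^0$, Doob's inequality shows that $W$ visits at most $1+4\sqrt{Nw}$ values in expectation. Both error probabilities are thus $O((Nw)^{-1/2})$.
\end{example}

We show that sufficiently many noise features defeat every such device. The argument applies even if the estimator carries some memory from one split to the next.

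\begin{definition}
A \emph{scan with $D$ states} starts from $F_{-1}=1$. For $i=0,\dots,N$, it computes $F_i\in[D]$ from $F_{i-1}$, the seed, the set of time stamps, and the multisets of the first $i$ and the last $N-i$ data values. The value $F_N$ decides the alarm.
\end{definition}

A time-blind estimator is a scan with two states, which record whether a positive value has occurred so far. Write $\|a\|_2^2=\int_0^1a^2$ and $\|a\|_*=\sup_t|\int_0^ta|$.

\begin{proposition}
\label{prop:scan}
Let $D\ge2$ be an integer, let $d=D^{400}$, and let $a$ be a profile. If $N\le D$ and $N\|a\|_*^2\le\log D$, then every scan with $D$ states satisfies
\[
\Big|\frac1d\sum_{j=1}^d\P_j[\alarm]-\P_0[\alarm]\Big|\le C\Big(\|a\|_2\sqrt{\log D}+D^{-1/2}\Big).
\]
\end{proposition}

Moving the split transfers one sample from right to left. An observer who knows the drifting feature gains information of order $a(t)^2$ from seeing which sample moves. The scan does not know the feature, and its current view leaves many candidates, whose predictions nearly cancel. This reduces the gain by a factor of order $(\log D)/N$. The idea of hiding a signal in one of many coordinates and tracking information step by step comes from lower bounds for memory-limited learning, in particular Shamir's hide-and-seek problem~\cite{shamir}. The additional difficulty here is that the scan sees both sub-windows in full at every step.

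\begin{remark}
Theorem~\ref{thm:lower} uses $D=(nk)^2$. The same proof with $D=(nk)^b$ covers scans with $(nk)^b$ states for any fixed integer $b\ge2$, with constants depending on $b$. The gap therefore persists if two-sample statistics with $O(\log(nk))$ bits in fixed-point format are summed over the splits instead of maximized.
\end{remark}

\paragraph{A matching upper bound:}
Up to logarithmic factors, no problem is worse than the one above.

\begin{theorem}
\label{thm:upper}
Let $k\ge1$, and let $\F$ be a family of processes with at most $k$ drift events that some estimator detects with $n$ samples. For every $N\ge Cn^2k^2\log(2nk)$, a time-blind estimator detects $\F$ with $N$ samples. Its false alarm probability is at most $4/N$.
\end{theorem}

The new estimator resembles the classifier-based one of \cite[Theorem~2]{source}. It maximizes a penalized difference of means over a finite class of functions. We obtain the class by inserting pooled data values into the given estimator, and we bound its size as in sample compression~\cite{lw}. A hybrid argument shows that some function in the class reveals the drift. To get the exponents right, this argument has to account for variances and to treat short segments first.

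\paragraph{A single event:}
Here little is lost, even at the same window size and for each process individually. Let $\operatorname{err}(t,t')=\big||S_-(t)|-|S_-(t')|\big|$ be the number of samples between two split points. This is the empirical counterpart of the localization error in~\cite{source}.

\begin{theorem}
\label{thm:single}
Fix a window size $n$.
\begin{enumerate}
\item[(a)] For every estimator there is a time-blind estimator whose false alarm probability on every drift-free process, and whose miss probability on every process with one drift event, is at most $3/2$ times that of the given estimator.
\item[(b)] For every estimate $\hat t$ of the drift time and every $r\ge0$, there is a time-blind estimator whose maximizers $\hat t'$ satisfy
\[
\P[\operatorname{err}(\hat t',t_0)>2r]\le2\,\P[\operatorname{err}(\hat t,t_0)>r]
\]
for every $t_0$ and every process with a single drift event at $t_0$.
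\end{enumerate}
\end{theorem}

Under any prior, the likelihood ratio is a sum of time-blind terms, one for each split. Exponential random variables turn such a sum into a maximum, as in the Gumbel-max trick and the Poisson matching lemma~\cite{la}. The minimax theorem then removes the prior. The factor two in (b) is the familiar cost of sampling from a posterior~\cite{ch}.

Theorem~\ref{thm:single} applies in particular to Moment Trees. For a single abrupt drift, ignoring arrival times therefore cannot by itself explain a large loss in statistical performance, such as the one observed for random projections in~\cite{source}. The theorem leaves open that arrival times help computationally.

\begin{corollary}
\label{cor:price}
We have $N_1(n)\le3n$. For $k\ge2$ and $n\ge C\log^2(nk)$,
\[
\frac{c\,n^2k^2}{\log(nk)}\le N_k(n)\le C\,n^2k^2\log(nk).
\]
\end{corollary}

\section{Conclusion}

We determined the worst-case price of ignoring arrival times under abrupt drift up to a factor $O(\log^2(nk))$, for $n\ge C\log^2(nk)$. It is at most a constant factor for one event. For two or more events it is nearly quadratic in both the sample size and the number of events, and no choice of descriptor or metric avoids it. We did not optimize the constants, and the dimension of our example is a polynomial of very high degree. The exact logarithmic factor, the smallest dimension for which~\eqref{eq:family} exhibits the gap, and efficient versions of the two reductions remain open.

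\appendix
\section{Proofs}

\subsection{A proof of Proposition~\ref{prop:scan}}

We first bound the information in a single unordered sub-window. Related bounds for permutation mixtures appear in~\cite{hnw}. The following crude one is enough for us.

\begin{lemma}
\label{lem:moment}
Draw $M\ge1$ independent signs with means $b_1,\dots,b_M\in[-1/2,1/2]$ and list them in uniformly random order. The density $\Lambda$ of the result with respect to the uniform law on $\{-1,1\}^M$ satisfies
\[
\E_{\mathrm{unif}}\Lambda^2\le(M+1)\exp\big(2(b_1+\dots+b_M)^2/M\big).
\]
\end{lemma}

\begin{proof}
Write $\prod_l(1+b_lz)=\sum_re_rz^r$ and $\bar b=e_1/M$. Every Fourier coefficient of $\Lambda$ of degree $r$ equals $e_r/\binom Mr$. By Parseval's identity and the beta integral,
\[
\E_{\mathrm{unif}}\Lambda^2=\sum_r\frac{e_r^2}{\binom Mr}=(M+1)\int_0^1\frac{\sum_re_r^2\rho^{2r}}{(1+\rho^2)^M}\dd v,\qquad\rho^2=\frac v{1-v}.
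\]
The numerator is the mean of $\prod_l|1+b_lz|^2$ over the circle $|z|=\rho$. By the inequality of arithmetic and geometric means, this product is at most
\[
(1+2|\bar b|\rho+\rho^2/4)^M\le(1+2\bar b^2+\rho^2)^M\le(1+2\bar b^2)^M(1+\rho^2)^M.
\]
The claim follows from $(1+2\bar b^2)^M\le\exp(2M\bar b^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scan}]
Put $\lambda=\log D$. We may fix the seed. A sign with mean $b$ has Kullback--Leibler divergence at most $b^2$ from a uniform sign. The divergence between the laws of the window under $p^j$ and $p^0$ is therefore at most $N\|a\|_2^2$. If $N\le400\lambda$, Pinsker's inequality proves the claim. So assume $N>400\lambda$.

\medskip\noindent\textbf{Step 1: Time stamps.}
Let $t_1<\dots<t_N$ be the time stamps, and let $a_i=a(t_i)$. Their law does not depend on the process. Call them \emph{good} if each of $[0,1/3]$ and $(2/3,1]$ contains at least $N/4$ of them, and
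\[
|a_1+\dots+a_i|\le3\sqrt{N\lambda}\qquad\text{for all }i.
\]
By Hoeffding's inequality, the first condition fails with probability at most $2e^{-N/72}\le2/D$. For the second, let $T_1,\dots,T_N$ be the unsorted time stamps. Given $T_l$, the sum $\sum_{m\ne l}a(T_m)\mathbf 1[T_m\le T_l]$ has mean at most $N\|a\|_*\le\sqrt{N\lambda}$ in absolute value. It deviates from its mean by more than $\sqrt{N\lambda}$ with probability at most $2D^{-2}$. Moreover, $|a(T_l)|\le\sqrt{N\lambda}$. A union bound over $l$ shows that the time stamps are good with probability at least $1-4/D$. Until the end of Step~5, we condition on good time stamps.

\medskip\noindent\textbf{Step 2: The view of the scan.}
Give the $i$th arriving sample the label $\sigma(i)$, where $\sigma$ is an independent uniform permutation of $[N]$. Let $Z\in\{-1,1\}^{N\times d}$ contain the samples as rows in the order of their labels, and let $Z_j$ be its $j$th column. Under $\P_0$, the pair $(Z,\sigma)$ is uniform, and
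\begin{equation}
\label{eq:density}
\frac{\P_j(Z,\sigma)}{\P_0(Z,\sigma)}=\prod_{l=1}^N\big(1+a_lZ_{\sigma(l),j}\big).
\end{equation}
Put $L_i=\{\sigma(1),\dots,\sigma(i)\}$ and $Y_i=(Z,L_i,F_i)$. Then $Y_0$ is a function of $Z$, and $Y_{i+1}$ is a function of $(Y_i,\sigma(i+1))$. Let $J$ be uniform on $[d]$, and let $\bar\P$ be the law under which the data follow $\P_J$.

Let $\Lambda_{i,j}$ be the likelihood ratio of $(Z,L_i)$ under $\P_j$ with respect to $\P_0$. It is the product of two densities as in Lemma~\ref{lem:moment}, evaluated on the entries of $Z_j$ inside and outside $L_i$. An empty side contributes the factor one. The sums of the $a_l$ on the two sides are at most $3\sqrt{N\lambda}$ and $6\sqrt{N\lambda}$ in absolute value. A side with a nonzero sum contains at least $N/4$ samples. Hence
\begin{equation}
\label{eq:second}
\E_j\Lambda_{i,j}=\E_0\Lambda_{i,j}^2\le(N+1)^2e^{72\lambda+288\lambda}\le D^{364}.
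\end{equation}

Let $K_i$ be the divergence of the law of $Y_i$ under $\bar\P$ from its law under $\P_0$. The variables $\Lambda_{0,j}$ depend on different columns, so they are independent under $\P_0$. Bounding the divergence by the $\chi^2$-divergence gives
\begin{equation}
\label{eq:start}
K_0\le\operatorname{Var}_0\Big(\frac1d\sum_j\Lambda_{0,j}\Big)\le D^{364}/d\le1/D.
\end{equation}

\medskip\noindent\textbf{Step 3: Moving the split.}
Fix $i<N$. Let $R=[N]\setminus L_i$ and $M=N-i$, and let $u$ be the uniform law on $R$. Let $\nu_j$ be the law of $\sigma(i+1)$ under $\P_j$, given $Z$ and $\sigma(1),\dots,\sigma(i)$. By~\eqref{eq:density}, $\nu_j$ depends only on $(Z,L_i)$, so it is also the conditional law given $Y_i$. Under $\P_0$, this law is $u$. With $\pi_j=\bar\P[J=j\mid Y_i]$, the chain rule and the data processing inequality yield
\begin{equation}
\label{eq:chain}
K_{i+1}\le K_i+\bar\E\,\KL\Big(\sum_j\pi_j\nu_j\,\Big\|\,u\Big).
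\end{equation}
If $a_{i+1}=\dots=a_N=0$, then all $\nu_j$ equal $u$ and the last term vanishes. Otherwise $M\ge N/4$, which we now assume.

By~\eqref{eq:density}, $\nu_j(r)$ depends on $r\in R$ only through the sign $Z_{r,j}$. Let $m_j$ and $\mu_j$ be the means of this sign under $u$ and $\nu_j$, respectively. If $|m_j|\le3/4$, then
\begin{equation}
\label{eq:tilt}
\nu_j(r)=\frac{1+\varepsilon_j(Z_{r,j}-m_j)}M,\qquad\varepsilon_j=\frac{\mu_j-m_j}{1-m_j^2},\qquad\varepsilon_j^2\le11\,\KL(\nu_j\|u).
\end{equation}
The last inequality uses Pinsker's inequality in the form $(\mu_j-m_j)^2\le2\KL(\nu_j\|u)$.

\medskip\noindent\textbf{Step 4: Typical features.}
For $B\subset[d]$, let $Z_B$ be the submatrix with columns in $B$. Call $j$ \emph{typical} if
\[
\pi_j\le1/N,\qquad|m_j|\le3/4,\qquad\max_{|B|=N}\|Z_B\|_{\mathrm{op}}^2\le C_1N\lambda,
\]
where $C_1$ is a large absolute constant. The set of typical features is determined by $Y_i$. We claim that
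\begin{equation}
\label{eq:atypical}
\bar\P[J\text{ is not typical}]\le5D^{-3}.
\end{equation}

For the first condition, consider the probability mass function $Q(z,L,f)=\P_0[Z=z,L_i=L]/D$ on triples with $f\in[D]$. Writing $\P_j(\cdot)$ and $\bar\P(\cdot)$ for the mass functions of $Y_i$, we have
\[
\pi_J=\frac{\P_J(Y_i)}{d\,\bar\P(Y_i)}\le\frac Dd\,\Lambda_{i,J}\,\frac{Q(Y_i)}{\bar\P(Y_i)}.
\]
The last ratio has expectation at most one. By Markov's inequality and~\eqref{eq:second}, outside an event of probability $2D^{-3}$ it is at most $D^3$ and $\Lambda_{i,J}\le D^{367}$. In that case $\pi_J\le D^{-29}\le1/N$.

For the second condition, $m_J$ is the average of $M$ independent signs with means in $[-1/2,1/2]$. Thus $\bar\P[|m_J|>3/4]\le2e^{-M/32}\le2e^{-N/128}\le2D^{-3}$.

For the third condition, first let $Z$ be uniform. The unit sphere in $\R^N$ has a $1/4$-net with at most $9^N$ points, and $\|Z_B\|_{\mathrm{op}}$ is at most twice the maximum of $x^\top Z_Bx'$ over pairs of net points. Hoeffding's inequality and a union bound give
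\[
\P_0\Big[\max_{|B|=N}\|Z_B\|_{\mathrm{op}}>2y\Big]\le(81d)^Ne^{-y^2/2}.
\]
This equals $D^{-3}$ for $y^2=2N\log(81d)+6\lambda\le CN\lambda$. Under $\P_j$, the matrix becomes uniform when column $j$ is replaced by a fresh uniform column. The replacement changes each operator norm by at most $2\sqrt N$. This proves~\eqref{eq:atypical}.

\medskip\noindent\textbf{Step 5: Cancellation.}
Let $\sum'$ denote summation over the typical features. For a unit vector $x\in\R^N$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum\nolimits'\pi_j\varepsilon_j\langle x,Z_j\rangle\Big)^2\le\Big(\sum\nolimits'\pi_j\varepsilon_j^2\Big)\Big(\sum\nolimits'\pi_j\langle x,Z_j\rangle^2\Big)\le C_1\lambda\sum\nolimits'\pi_j\varepsilon_j^2.
\]
Indeed, the weights are at most $1/N$ and sum to at most one. The second factor is therefore at most the average of the $N$ largest values of $\langle x,Z_j\rangle^2$, which is at most $C_1\lambda$ whenever a typical feature exists. Restricting a vector to $R$ and centering it do not increase its Euclidean norm. So~\eqref{eq:tilt} and $M\ge N/4$ imply
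\[
M\Big\|\sum\nolimits'\pi_j(\nu_j-u)\Big\|^2\le\frac1M\Big\|\sum\nolimits'\pi_j\varepsilon_jZ_j\Big\|^2\le\frac{44C_1\lambda}N\sum_j\pi_j\KL(\nu_j\|u).
\]
Since $\|\nu_j-u\|\le1$, the other features contribute a vector whose norm is at most their total posterior weight. We now use $\KL(\nu\|u)\le M\|\nu-u\|^2$ and $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$. Together with~\eqref{eq:chain} and~\eqref{eq:atypical}, they give
\[
K_{i+1}-K_i\le\frac{88C_1\lambda}N\,\bar\E\,\KL(\nu_J\|u)+10ND^{-3}.
\]
For each $j$, the chain rule bounds the sum of $\E_j\KL(\nu_j\|u)$ over all steps $i$ by the divergence between the laws of $(Z,\sigma)$ under $\P_j$ and $\P_0$. By~\eqref{eq:density}, this divergence is at most $\sum_la_l^2$. Summing over $i$ and using~\eqref{eq:start} and $N\le D$, we obtain
\[
K_N\le88C_1\lambda\cdot\frac1N\sum_la_l^2+\frac{11}D.
\]

\medskip\noindent\textbf{Step 6: Conclusion.}
The alarm is a function of $Y_N$. We apply Pinsker's inequality and then average over the time stamps. Since $\E[N^{-1}\sum_la_l^2]=\|a\|_2^2$, Jensen's inequality bounds the difference of the alarm probabilities by
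\[
\frac4D+\sqrt{44C_1\lambda\|a\|_2^2+\frac{11}{2D}}.\qedhere
\]
\end{proof}

\subsection{A proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $D=(nk)^2$, $\lambda=\log D$, $d=D^{400}$, and $w=C_2\lambda/n$ with $C_2=70\cdot401$. The assumption on $n$ ensures $w\le1/3$. Divide $(1/3,1/3+w]$ into $k-1$ half-open intervals of equal length. Let $a$ take the values $1/2,-1/2,1/2,\dots$ on them and vanish elsewhere. Each $p^j$ then has $k$ drift events, and
\[
\|a\|_2^2=\frac w4,\qquad\|a\|_*=\frac w{2(k-1)}\le\frac wk.
\]

(a) Define the weight $b(t)=2a(t)-\mathbf 1[t\le2\int_0^1a]$. Since $0\le2\int_0^1a\le w\le1/3$, the two terms are never nonzero at the same time. Hence
\[
|b|\le1,\qquad\int b=0,\qquad\int b^2\le2w,\qquad\int ab=\frac w2.
\]
Let $V_j=\sum_{(X,T)\in S}b(T)X_j$, where $X_j$ is the $j$th feature of $X$, and let $\hat d(S,t)=\max_jV_j-nw/4$. Under every drift-free process all $V_j$ have mean zero. Under $p^j$, the mean of $V_j$ is $nw/2$. In both cases the centered summands are bounded by $2$ and have variance at most $2w$. By Bernstein's inequality, a deviation of at least $nw/4$ in a given direction has probability at most
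\[
\exp\Big(-\frac{(nw/4)^2}{2(2nw+nw/6)}\Big)\le e^{-nw/70}=\frac1{dD}.
\]
A union bound over the features shows that both error probabilities are at most $1/D$.

(b) If $N\le n^2k^2/(C_2^2\lambda)$, then $N\le D$ and $N\|a\|_*^2\le\lambda$. Proposition~\ref{prop:scan} bounds the difference of the alarm probabilities by $C(\sqrt{w\lambda}+1/(nk))$, which is $O(\log(nk)/\sqrt n)$.
\end{proof}

\subsection{A proof of Theorem~\ref{thm:upper}}

\begin{proof}
Take a majority vote over a constant number of independent windows, obtained by randomly partitioning a larger one. After multiplying $n$ by an absolute constant, we may thus assume that both error probabilities of the given estimator are at most $1/100$. Let $\psi(x;\tau)\in[0,1]$ be its alarm probability on the window $\{(x_i,\tau_i):i\in[n]\}$. Put $\ell=4\log N$ and $\gamma=20n(k+1)/N$. If the constant in the theorem is large enough, then
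\begin{equation}
\label{eq:large}
n\le N,\qquad n\gamma\le1/100,\qquad32N\ell\gamma^2<1/12.
\end{equation}

\medskip\noindent\textbf{Step 1: The estimator.}
The seed consists of independent uniform times $\tau_1,\dots,\tau_n$. Let $\hat p$ be the empirical distribution of the pooled data, and let $\phi(y)=y-y^2/2$. On $[0,1]$, the function $\phi$ is $1$-Lipschitz and satisfies $y/2\le\phi(y)\le y$.

For $m\in[n]$, define a class $\G_m$ as follows. Choose distinct positions $i_1,\dots,i_m\in[n]$ and values $y_1,\dots,y_{m-1}$ from the pooled data. Set $\xi_{i_l}=y_l$ for $l<m$ and $\xi_{i_m}=x$, and draw the other entries of $\xi$ independently from $\hat p$. The class $\G_m$ consists of all resulting functions $g(x)=\phi(\E_\xi\psi(\xi;\tau))$. Thus $|\G_m|\le(nN)^m\le N^{2m}$. Let $\hat pg$ and $v(g)$ be the mean and the variance of $g$ under $\hat p$, and put
\begin{align*}
\Delta_t(g)&=\sum_{(X,T)\in S_-(t)}\big(g(X)-\hat pg\big),\\
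\hat d(S,t)&=\max_{m\in[n]}\max_{g\in\G_m}\Big(|\Delta_t(g)|-\sqrt{2Nv(g)m\ell}-m\ell\Big).
\end{align*}
The classes depend only on the seed and the pooled data, so $\hat d$ is time-blind.

\medskip\noindent\textbf{Step 2: False alarms.}
Suppose there is no drift. Condition on the seed, the pooled data, and the time stamps. Then $\Delta_t(g)$ is a centered sum of at most $N$ draws without replacement. Its moment generating function is at most that for draws with replacement \cite[Theorem~4]{hoeffding}. Bernstein's inequality therefore gives $\P[|\Delta_t(g)|>\sqrt{2Nv(g)y}+y]\le2e^{-y}$ for $y>0$. There are $N$ different nonempty left sub-windows, so the alarm probability is at most $2N\sum_{m\ge1}N^{2m}N^{-4m}\le4/N$.

\medskip\noindent\textbf{Step 3: Resampling.}
Fix a process in $\F$, with segments $I_j=(\theta_j,\theta_{j+1}]$. Let $M_j$ be the number of samples in $I_j$, and let $\hat q_j$ be the empirical distribution of their data values, with $\hat q_j=\hat p$ if $M_j=0$. Let $j(i)$ be the segment that contains $\tau_i$, and let $n_i=M_{j(i)}$. Since $M_j$ is binomial, $\E[1/(M_j+1)]\le1/(N|I_j|)$. Hence $\E\sum_i1/(n_i+1)\le n(k+1)/N$. By Markov's inequality, the event
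\[
E=\Big\{\sum_i\frac1{n_i+1}\le\gamma\Big\}
\]
has probability at least $0.95$. On $E$, all $n_i$ are positive and $\sum_i1/n_i\le2\gamma$. Define
\[
G_0=\int\psi(\cdot\,;\tau)\dd\hat p^{\otimes n},\qquad G_1=\int\psi(\cdot\,;\tau)\dd\big(\hat q_{j(1)}\otimes\dots\otimes\hat q_{j(n)}\big).
\]
Given the window, $\hat p$ defines a drift-free process. Thus $\E G_0\le1/100$.

The quantity $G_1$ is the mean of $\psi$ when, independently for each $i$, we pick a uniform sample of the window from $I_{j(i)}$. Condition on $\tau$ and on the time stamps, which determine $E$. On $E$, some sample is picked twice with probability at most $\frac n2\sum_i1/n_i\le n\gamma$. Given distinct picks, their data values are independent with laws $p_{\tau_1},\dots,p_{\tau_n}$. It follows that $\E[(1-G_1)\mathbf 1_E]\le1/100+n\gamma\le2/100$. By Markov's inequality, with probability at least $1-0.05-0.04-0.08>3/4$,
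\begin{equation}
\label{eq:good}
E\text{ holds},\qquad G_0\le1/4,\qquad G_1\ge3/4.
\end{equation}

\medskip\noindent\textbf{Step 4: The hybrid argument.}
We show that~\eqref{eq:good} forces an alarm. Suppose there is none. Renumber the positions so that $n_1\le\dots\le n_n$. This is allowed because the classes $\G_m$ include all choices of positions. Let $f_m(y_1,\dots,y_m)$ be the mean of $\psi(\cdot\,;\tau)$ when the first $m$ entries are $y_1,\dots,y_m$ and the others are drawn independently from $\hat p$. In particular, $f_0=G_0$.

Fix pooled values $y_1,\dots,y_{m-1}$, and let $h=f_m(y_1,\dots,y_{m-1},\cdot)$. Under $\hat p$, the function $h$ has mean $f_{m-1}=f_{m-1}(y_1,\dots,y_{m-1})$. Denote its variance by $V$. Then $g=\phi\circ h$ belongs to $\G_m$, and
\[
\hat pg=\phi(f_{m-1})-V/2,\qquad v(g)\le V.
\]
For $j=j(m)$, we have $n_m(\hat q_jg-\hat pg)=\Delta_{\theta_{j+1}}(g)-\Delta_{\theta_j}(g)$. Put $\eta_m=8Nm\ell/n_m^2$. Since there is no alarm and $n_m\le N$,
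\[
\hat q_jg-\hat pg\le\frac{2\sqrt{2NVm\ell}+2m\ell}{n_m}\le\sqrt{V\eta_m}+\eta_m\le\frac V2+\frac32\eta_m.
\]
The variance terms cancel, so $\hat q_{j(m)}g\le\phi(f_{m-1})+\frac32\eta_m$. Integrate each $y_l$ with respect to $\hat q_{j(l)}$ and sum over $m$. Using $y/2\le\phi(y)\le y$, we get
\[
\frac{G_1}2\le G_0+\frac32\sum_m\eta_m.
\]
By~\eqref{eq:good}, this implies $\sum_m\eta_m\ge1/12$. On the other hand, our ordering gives $m/n_m^2\le\sum_{l\le m}1/(n_ln_m)$, and hence
\[
\sum_m\eta_m\le8N\ell\Big(\sum_m\frac1{n_m}\Big)^2\le32N\ell\gamma^2.
\]
This contradicts~\eqref{eq:large}.
\end{proof}

\subsection{A proof of Theorem~\ref{thm:single} and Corollary~\ref{cor:price}}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Condition on the time stamps and the pooled data, both of which are available to a time-blind estimator. The window is then determined by an element $\omega$ of the finite set of arrangements of the pooled data. For a sub-multiset $v$ of the pooled data, write $v\prec\omega$ if the first $|v|$ entries of $\omega$ form $v$. Let $U$ be the uniform law on the arrangements, and let $U_v=U[\,\cdot\mid v\prec\omega]$. Without drift, $\omega$ has law $U$. With a single event at $t_0$, and given that the data in $S_-(t_0)$ form $v$, it has law $U_v$. It therefore suffices to prove the error bounds under $U$ and under each $U_v$.

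In both parts we look for a mixture of finitely many deterministic rules that satisfies finitely many linear inequalities. By the minimax theorem, it exists if every nonnegative combination of the inequalities is satisfied by some mixture. It can be chosen measurably in the conditioning variables. Indeed, after the pooled values are sorted by a Borel order, there are finitely many patterns of ties. For each pattern, the feasible mixture of least Euclidean norm is a semialgebraic function of the right-hand sides.

\medskip\noindent\textbf{Part (a).}
Let $\psi(\omega)$ be the alarm probability of the given estimator. A set $H$ of sub-multisets defines the time-blind rule
\[
\hat d(S,t)=\mathbf 1[\text{the data in }S_-(t)\text{ form an element of }H].
\]
We need a random $H$ whose alarm probability $\varphi(\omega)$ satisfies
\[
U\varphi\le\tfrac32U\psi,\qquad U_v(1-\varphi)\le\tfrac32U_v(1-\psi)\quad\text{for all }v.
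\]
Give these inequalities the weights $c_*\ge0$ and $c_v\ge0$. If $c_*=0$, always raise an alarm. Otherwise assume $c_*=1$, and put
\[
\rho_v=\frac{c_v}{U[v\prec\omega]},\qquad L(\omega)=\sum_{v\prec\omega}\rho_v.
\]
The combined inequality reads $U[\varphi+L(1-\varphi)]\le\frac32U[\psi+L(1-\psi)]$. Its right-hand side is at least $\frac32U[\min(1,L)]$.

Include each $v$ in $H$ independently with probability $1-e^{-\rho_v/2}$. Then $\varphi=1-e^{-L/2}$. For $L\le1$, we have $\varphi+L(1-\varphi)\le L/2+L$. For $L\ge1$, we have
\[
\varphi+L(1-\varphi)=1+(L-1)e^{-L/2}\le1+2e^{-3/2}<\tfrac32.
\]
This proves the combined inequality.

\medskip\noindent\textbf{Part (b).}
A strict ranking of the sub-multisets defines a time-blind rule: let $\hat d(S,t)$ be the rank of the data in $S_-(t)$. All its maximizers select the highest ranked $v'\prec\omega$. Write $K=|S_-(\hat t)|$. We need a random ranking with
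\[
U_v\big[\,\big||v'|-|v|\big|>2r\,\big]\le2\,U_v\big[\,\big|K-|v|\big|>r\,\big]\quad\text{for all }v,
\]
where the probabilities include the seeds. Take weights $c_v\ge0$ that sum to one. Draw $v$ according to these weights and then $\omega\sim U_v$. Given $\omega$, the posterior probability of each $v\prec\omega$ is $\rho_v/L(\omega)$.

Rank the sub-multisets by $\rho_v/E_v$, with independent standard exponential variables $E_v$, and break ties among zeros in a fixed way. Given $\omega$, the winner $v'$ has the posterior law, and both $v$ and $v'$ are independent of $K$. Hence $(v',K)$ and $(v,K)$ have the same law. If $|v|$ and $|v'|$ differ by more than $2r$, then one of them differs from $K$ by more than $r$. A union bound proves the combined inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
A majority vote over three independent windows reduces an error probability of $1/4$ to $5/32$. For $k=1$, Theorem~\ref{thm:single}(a) then gives a time-blind estimator with $3n$ samples and error probabilities at most $15/64<1/4$.

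For $k\ge2$, the upper bound is Theorem~\ref{thm:upper}. If $n\ge C\log^2(nk)$ with $C$ large enough, the last term in Theorem~\ref{thm:lower}(b) is less than $1/2$. So no time-blind estimator detects $\{p^1,\dots,p^d\}$ with at most $c\,n^2k^2/\log(nk)$ samples, whereas the estimator of Theorem~\ref{thm:lower}(a) detects it with $n$ samples.
\end{proof}

\end{document}
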